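\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ST}{\mathrm{ST}}
\newcommand{\LT}{\mathrm{LT}}

\title{High Rate Reliability of a Block Fading Channel under Simultaneous Short and Long Term Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error exponent of an i.i.d.\ block fading Gaussian channel with channel state information (CSI) at both ends, when a short term and a long term power constraint must hold together. The power gain may have any law on $(0,\infty)$ with finite mean. The transmitter sees the gains a fraction $\ell$ of the codeword ahead, so that $\ell=0$ is causal CSI and $\ell=1$ is non-causal CSI. For every $\ell$ we give a variational formula that is achievable at all rates. It equals the reliability function above an explicit threshold rate, which lies strictly below capacity. It follows that causal CSI can give a strictly smaller exponent than non-causal CSI, although the two capacities agree. The ratio of the exponents can be arbitrarily large. This happens for Rayleigh fading whenever the short term limit exceeds the long term limit, at long coherence lengths and suitable rates near capacity. It also happens at every coherence length for suitable two-valued fading at high SNR. For Rayleigh fading we evaluate the exponent in closed form in a high SNR limit.
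\end{abstract}

\section{Introduction}
Mission critical traffic asks a wireless link for a very small error probability within a hard deadline. The \emph{reliability function} measures how fast this probability can fall as the deadline is relaxed. We determine it at high rates for a fading link whose transmitter adapts its power to the channel and is subject to two power limits at once.

With CSI at the transmitter (CSIT) and the receiver (CSIR), capacity is attained by water filling \cite{gv}. Water filling uses only the current gain, so knowledge of future gains does not raise capacity. Deadlines are classically treated by fixing the number of fading blocks and making each block long. Power control for that model is optimized in \cite{ctb} with non-causal CSIT and in \cite{nc} with causal CSIT.

Deekshith and Sharma \cite{ds} instead let the number of blocks grow. They bound the coding rate at a fixed error probability under a \emph{short term} constraint, which limits the energy of every transmission, and under a \emph{long term} constraint, which limits its mean. They observe that a real transmitter faces both constraints, but they treat one at a time. Their codes are causal, while their converse bounds reveal the future gains to the transmitter. Two questions remain. What is the limit when both constraints are imposed? Does revealing the future change it?

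We answer both questions for the error exponent at high rates. With both constraints in force, the transmitter holds an energy reserve that it may use only rarely. A non-causal transmitter sees a bad fading sequence coming and spreads the reserve over the whole codeword. A causal transmitter must withhold the reserve as long as the fading looks typical, and a fade that starts late leaves too few usable blocks to spend it on. This effect can determine the exponent.

The closest earlier results are the following. The high rate exponent of the Gaussian channel is due to Shannon \cite{sh}, and that of parallel Gaussian channels to Ebert \cite{eb}; see \cite[Ch.~7]{ga}. Random coding exponents for fading with CSI feedback appear in \cite{am}. The sequel \cite{dss} to \cite{ds} gives second order and moderate deviation bounds, again for one constraint at a time. Quasi static fading under a long term constraint is treated in \cite{ycdp}. Joint peak and average constraints \cite{kng}, and causal or predictive CSIT \cite{nlgr}, have been studied for outage diversity, which is the decay in SNR over a fixed number of blocks. We know of no earlier determination of the exponent in the blocklength under both constraints.

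Our contributions are an achievable exponent for every lookahead (Theorem~\ref{th:lb}), a matching converse over all codes above a threshold rate (Theorem~\ref{th:ub}), and the resulting separation of causal from non-causal CSIT (Theorems~\ref{th:snr} and~\ref{th:gap}). Several tools are borrowed. We use Gallager's random coding bound, Ebert's power allocation, multiplexed codebooks as in \cite{gv}, and Haroutunian's change of measure \cite{ha}. Lemma~\ref{lem:queue} uses a virtual energy queue \cite{ne}, in the spirit of Blackwell approachability \cite{bl}.

Section~\ref{sec:model} gives the model and notation. Sections~\ref{sec:lb} and~\ref{sec:ub} state the lower and upper bounds. Section~\ref{sec:ex} evaluates them in examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Model and Notation}\label{sec:model}
A codeword occupies $B$ blocks of $n_c$ real channel uses, so that $n=Bn_c$. In block $b$,
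\[
\underline Y_b=\sqrt{G_b}\,\underline X_b+\underline Z_b ,
\]
where the noise is i.i.d.\ standard Gaussian. The power gains $G_b$ are i.i.d.\ with law $q$ and independent of the noise. We write $G$ for a generic gain and assume that $G>0$ a.s.\ and $\E G<\infty$. This includes the finite valued model of \cite{ds}. A complex channel is covered by doubling $n_c$.

The message $m$ is uniform on $\lceil e^{nR}\rceil$ values, where $R>0$. The decoder knows $\mathbf G=(G_1,\dots,G_B)$. A code has \emph{lookahead} $\ell\in[0,1]$ if $\underline X_b$ depends only on $m$ and on the gains $G_j$ with $j\le b+\ell B$. Fix $0<\bar P\le\hat P<\infty$. For every $m$ we require both
\begin{equation}\label{eq:con}
\mathbf{ST}:\ \|\mathbf X(m,\mathbf G)\|^2\le n\hat P\ \text{ a.s.},\qquad
\mathbf{LT}:\ \E\|\mathbf X(m,\mathbf G)\|^2\le n\bar P .
\end{equation}
Let $\epsilon^*$ be the infimum of the average error probability over such codes. Let $\underline E(R,\ell)$ and $\overline E(R,\ell)$ be the lower and upper limits of $-n^{-1}\log\epsilon^*$ as $B\to\infty$ with $n_c$ fixed. When they agree, their value is the reliability function $E(R,\ell)$.

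Logarithms are natural, $z^+=\max(z,0)$, and $D(\cdot\|\cdot)$ is relative entropy. We write $\E_T$ for expectation when $G$ has law $T$. Put $C(s)=\frac12\log(1+s)$. The water filling capacity is $\CC(P)=\max\{\E C(Gp(G)):\E p(G)\le P\}$. Since $C(s)\le\sqrt s/2$, we have $\CC(P)\le\frac12\sqrt{P\,\E G}$.

For $\rho\ge0$ let $c_\rho=\rho/(2(1+\rho))$ and
\begin{equation}\label{eq:e}
\gamma_\rho(u)=-\tfrac\rho2\log u-\tfrac12\log(1+\rho-\rho u),\qquad
e_\rho(s)=\min_{0<u\le1}\{c_\rho us+\gamma_\rho(u)\}.
\end{equation}
Thus $e_\rho(s)$ is Gallager's function for a power constrained Gaussian channel with SNR $s$. The function $\gamma_\rho$ is convex and nonincreasing, and $\gamma_\rho(1)=0$. Differentiation shows that the minimum is attained at the root $u=u_\rho(s)$ of
\begin{equation}\label{eq:u}
su=\frac{(1+\rho)^2y}{1+\rho y},\qquad y=1-u,
\end{equation}
and that
\begin{equation}\label{eq:ri}
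r_\rho(s)\triangleq\partial_\rho e_\rho(s)=-\tfrac12\log u,\qquad
i_\rho(s)\triangleq e_\rho(s)-\rho r_\rho(s)=\frac{\rho(1+\rho)y}{2(1+\rho y)}-\tfrac12\log(1+\rho y).
\end{equation}
The right side of \eqref{eq:u} is nondecreasing in $\rho$ and in $y$. It lies between $(1+\rho)y$ and $(1+\rho)^2y$, and is at most $1+\rho$. This gives the following facts.
\begin{itemize}
\item[(F1)] $e_\rho(s)$ is nonnegative, and is nondecreasing and concave in each variable separately. The root $u_\rho(s)$ is jointly continuous, including at $s=\infty$.
\item[(F2)] $C(s)-\log(1+\rho)\le r_\rho(s)\le C(s/(1+\rho))$. Hence $\rho C(s)-\rho^2/2\le e_\rho(s)\le\rho C(s)$.
\item[(F3)] $e_\rho(\kappa s)\ge e_\rho(s)+\frac\rho2\log\kappa$ for $0<\kappa\le1$, because $s\,\partial_se_\rho=c_\rho us\le\rho/2$.
\item[(F4)] For $w>0$ let $U_w(g)=\min(1,w/g)$. For all $p\ge0$,
\[
e_\rho(gp)\le c_\rho wp+\gamma_\rho(U_w(g)).
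\]
Equality holds at Ebert's allocation
\[
p_{\rho,w}(g)=\frac{(1+\rho)^2y}{w(1+\rho y)}\le\frac{1+\rho}{w},\qquad y=1-U_w(g),
\]
for which $u_\rho(gp_{\rho,w}(g))=U_w(g)$. At $\rho=0$ this allocation is water filling with level $1/w$.
\end{itemize}

Write $U_w=U_w(G)$ and define
\[
\Gamma_\rho(w)=\E\gamma_\rho(U_w),\qquad \Lambda_\rho(w)=-\frac1{n_c}\log\E e^{-n_c\gamma_\rho(U_w)} .
\]
For a duration $t\ge0$ and an energy $x\ge0$, both normalized by $n$, let
\begin{equation}\label{eq:WF}
W_\rho(t,x)=\inf_{w>0}\{c_\rho wx+t\Gamma_\rho(w)\},\qquad
F_\rho(t,x)=\inf_{w>0}\{c_\rho wx+t\Lambda_\rho(w)\}.
\end{equation}
We use $W$ for a stretch whose fading is known to be typical, and $F$ for a stretch whose fading is not yet known. Both are nondecreasing, concave and homogeneous of degree one in $(t,x)$, and vanish at $t=0$. Jensen's inequality gives $F\le W$. Two further facts follow from (F2), (F4) and $\gamma_\rho(1)=0$.
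\begin{itemize}
\item[(F5)] For $t,x>0$, $W_\rho(t,x)$ is the maximum of $\int_0^t\E e_\rho(Gp_z(G))\,dz$ subject to $\int_0^t\E p_z(G)\,dz\le x$. It is attained by a fixed allocation $p_{\rho,w}$, and it is at most $\rho t\,\CC(x/t)$.
\item[(F6)] For $P,w>0$,
\[
F_\rho(1,P)\ge-\frac1{n_c}\log\E e^{-n_ce_\rho(GP)},\qquad
F_\rho(t,x)\le\frac{\rho wx}2+\frac t{n_c}\log\frac1{\PP(G\le w)} .
\]
\end{itemize}

\section{Reliability Function: Lower bound}\label{sec:lb}
A \emph{nominal policy} is a bounded measurable function $p_t(g)\ge0$ of the time $t\in[0,1]$ and the current gain $g$. It describes the powers used while the fading looks typical. Put
\[
a(\theta)=\int_0^\theta\E p_t(G)\,dt,\qquad A_\rho(\theta)=\int_0^\theta\E e_\rho(Gp_t(G))\,dt ,
\]
and let $\mathcal P$ be the set of nominal policies with $a(1)\le\bar P$.

Suppose that the transmitter first sees atypical fading at time $\theta$. It then has energy $\hat P-a(\theta)$ left. Ahead of it lie a typical stretch of length $t_1=\min(\ell,1-\theta)$ and an unknown stretch of length $t_2=1-\theta-t_1$. Accordingly, define
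\begin{equation}\label{eq:J}
J_\ell(p,\theta,\rho)=A_\rho(\theta)+\sup_{\substack{x_1,x_2\ge0\\x_1+x_2\le\hat P-a(\theta)}}\big[W_\rho(t_1,x_1)+F_\rho(t_2,x_2)\big].
\end{equation}
Let
\[
\cE_{\ST}(R)=\sup_{0\le\rho\le1}[F_\rho(1,\hat P)-\rho R],\qquad
\cE_{\LT}(R)=\sup_{0\le\rho\le1}[W_\rho(1,\bar P)-\rho R],
\]
and finally
\begin{equation}\label{eq:main}
\cE(R,\ell)=\min\Big\{\cE_{\ST}(R),\ \sup_{p\in\mathcal P}\ \inf_{0\le\theta\le1}\ \sup_{0\le\rho\le1}\big[J_\ell(p,\theta,\rho)-\rho R\big]\Big\}.
\end{equation}
This function is nonnegative, nonincreasing and $1$-Lipschitz in $R$.

\begin{thm}\label{th:lb}
For the channel of Section~\ref{sec:model} under the constraints \eqref{eq:con}, for every $\ell\in[0,1]$ and $R>0$,
\[
\underline E(R,\ell)\ge\cE(R,\ell).
\]
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

The formula satisfies
\begin{equation}\label{eq:sand}
\sup_{0\le\rho\le1}\big[\min\{W_\rho(1,\bar P),F_\rho(1,\hat P)\}-\rho R\big]\le\cE(R,\ell)\le\min\{\cE_{\ST}(R),\cE_{\LT}(R)\}=\cE(R,1).
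\end{equation}
The upper bound comes from $\theta=1$. For the lower bound and the equality, use the fixed allocation attaining $W_\rho(1,\bar P)$, with $x_j=t_j\hat P$. By (F5), $\cE(R,\ell)\le(\CC(\bar P)-R)^+$.

The two ends of \eqref{eq:sand} coincide if $\hat P=\bar P$. At a fixed rate they also coincide for all sufficiently large $\hat P$, since $F_\rho(1,\hat P)\to\infty$ for $\rho>0$. Thus any dependence of \eqref{eq:main} on $\ell$ comes from the interaction of the two constraints.

\section{Reliability Function: Upper bound}\label{sec:ub}
As usual for reliability functions, the converse matches above a threshold rate. To state it, set
\[
\rho_0=\begin{cases}1,&\text{if $\log G$ has a log-concave density},\\ \min(1,2/n_c),&\text{otherwise.}\end{cases}
\]
The first case includes Rayleigh, Nakagami, Weibull and lognormal fading. Define the continuous increasing function
\begin{equation}\label{eq:omega}
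\omega(z)=\alpha\bigg[\frac12+\log\Big(1+\frac{\sqrt{\hat P\,\E G}}\alpha\Big)\bigg],\qquad
\alpha=\frac{2z}{\rho_0-\log(1+\rho_0)},\qquad\omega(0)=0.
\end{equation}

\begin{thm}\label{th:ub}
For the channel of Section~\ref{sec:model} under the constraints \eqref{eq:con}, let $\ell\in[0,1]$ and suppose that
\begin{equation}\label{eq:crit}
R>\omega\big(\cE(R,\ell)\big).
\end{equation}
Then $\overline E(R,\ell)\le\cE(R,\ell)$. Consequently the reliability function exists at $R$, and
\[
E(R,\ell)=\cE(R,\ell).
\]
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

The function $R-\omega(\cE(R,\ell))$ is continuous and increasing, and it is positive at $R=\CC(\bar P)$. So \eqref{eq:crit} says that $R$ exceeds a threshold which lies strictly below capacity. For Rayleigh fading this threshold tends to zero as $n_c\to\infty$, because (F6) gives $\cE_{\ST}(R)\le-n_c^{-1}\log\PP(G\le2R/\hat P)$.

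By (F5), $\cE(R,\ell)\le\cE(R,0)+\ell\,\CC(\hat P/\ell)$, and the last term vanishes as $\ell\to0$. Hence, at rates satisfying \eqref{eq:crit} for $\ell=0$, a lookahead of $o(B)$ blocks does not improve the causal exponent.

\section{Examples}\label{sec:ex}
We first evaluate \eqref{eq:main} for Rayleigh fading, meaning that $G$ is exponential with mean one. Let
\[
\chi(\rho)=\tfrac12\big[(1+\rho)\log(1+\rho)-\rho\big],\qquad
\Psi_b(z)=\max_{0\le\rho\le b}[\rho z-\chi(\rho)],\qquad \rho_c=\min(1,2/n_c).
\]
For $0\le z\le\frac12\log2$ we have $\Psi_1(z)=\frac12(e^{2z}-1-2z)$, which is Poltyrev's exponent \cite{po}.

\begin{thm}\label{th:snr}
Consider Rayleigh fading. Fix $n_c$, $0<\Delta<\frac12\log2$ and $\sigma\ge0$, and let $R=\CC(\bar P)-\Delta$. Let $\bar P\to\infty$ and $\beta=\hat P/\bar P\to\infty$, with $\log\beta=o(\log\bar P)$. Then \eqref{eq:crit} eventually holds for all $\ell$, and
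\[
E(R,1)\to\Psi_1(\Delta),\qquad
E\Big(R,\frac{2\sigma}{\log\beta}\Big)\to\min\big\{\Psi_1(\Delta),\Psi_{\rho_c}(\Delta+\sigma)\big\}.
\]
In particular, $E(R,0)\to\Psi_{\rho_c}(\Delta)$.
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

In this limit, causality caps the slope of the reliability function at $2/n_c$. The causal limit is strictly smaller than the non-causal one exactly when $n_c\ge3$ and $\Delta>\frac12\log(1+2/n_c)$. For instance, at $\Delta=0.3$ the non-causal limit is $0.111$. The causal limit is $0.111$, $0.096$ and $0.028$ for $n_c=2$, $4$ and $20$, respectively.

The next result shows that the separation also occurs at every fixed SNR, and in the finite valued model of \cite{ds} even with fast fading.

\begin{thm}\label{th:gap}
(a) Consider Rayleigh fading with fixed $\bar P<\hat P$, and let $R=\CC(\bar P)-n_c^{-1/2}$. There is $c>0$ such that, as $n_c\to\infty$,
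\[
E(R,0)=O\big(n_c^{-3/2}\log n_c\big),\qquad E(R,1)\ge c/n_c .
\]
(b) Fix $n_c\ge1$. Let $G$ be uniform on $\{\bar P^{-3},1\}$, let $\hat P=\bar P^2$, and let $R=\CC(\bar P)-1$. For all large $\bar P$,
\[
E(R,0)\le\frac{8\log2}{n_c\log\bar P},\qquad \underline E(R,1)\ge\frac1{8n_c}.
\]
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

\section{Conclusion}\label{sec:con}
We have determined the reliability function of the block fading channel under simultaneous short and long term power constraints, for every lookahead, at rates satisfying \eqref{eq:crit}. An optimal transmitter follows a nominal policy while the fading looks typical, and otherwise releases its reserve. A converse that reveals future gains can overstate the causal exponent by an arbitrarily large factor. Below the threshold rate we have proved only achievability, and we do not claim that the threshold is the smallest possible.

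\section*{Appendix A}
\subsection*{Lower bound}
We use two lemmas, both proved in Appendix D. The first turns any power control into a code.

\begin{lem}\label{lem:code}
Fix $\delta>0$ and $p_{\max}<\infty$. The following holds for all large $B$. Given powers $p_b=p_b(\mathbf G)\in[0,p_{\max}]$, there is a code of rate $R$ whose block $b$ depends only on the message and on $(p_j,G_j)_{j\le b}$. Every codeword has energy at most $n_c\sum_bp_b+\delta n$, and the error probability is at most
\[
e^{\delta n}\,\E\Big[\min_{0\le\rho\le1}\exp\Big(\rho nR-n_c\sum_be_\rho(G_bp_b)\Big)\Big].
\]
\end{lem}

The second attains $F_\rho$ causally under a hard energy limit.

\begin{lem}\label{lem:queue}
Let $0<\delta<1$, $0\le\rho\le1$, $0\le x\le\hat P$ and $N\le B$. There are powers $p_b=p_b(G_1,\dots,G_b)\in[0,2/\delta]$, $b\le N$, such that always $\sum_bp_b\le B(x+\delta)+O(\sqrt B)$, and
\[
\E\exp\Big(-n_c\sum_{b\le N}e_\rho(G_bp_b)\Big)\le\exp\Big(-n\big[F_\rho(N/B,x)-\delta(\hat P+1)\big]+O(\sqrt B)\Big).
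\]
The implied constants depend only on $\delta$ and $n_c$.
\end{lem}

Fix $p\in\mathcal P$ and $0<\delta<\min(1,\bar P/5)$. Let $\cE_p$ be the right side of \eqref{eq:main} with this $p$ in place of the supremum over policies.

\emph{Plans.} For $j=0,\dots,B$ put $\theta=j/B$. Choose $\rho_j\in[0,1]$ and $x_1,x_2$ feasible in \eqref{eq:J} such that
\begin{equation}\label{eq:plan}
A_{\rho_j}(\theta)+W_{\rho_j}(t_1,x_1)+F_{\rho_j}(t_2,x_2)-\rho_jR\ge\cE_p-\delta .
\end{equation}
Plan $j$ is a power control in three parts. We call $e_{\rho_j}(G_bp_b)$ its \emph{reward} in block $b$.
\begin{enumerate}
\item In blocks $b\le j$ it uses $p_b=B\int_{(b-1)/B}^{b/B}p_t(G_b)\,dt$. The mean total power is $Ba(\theta)$. By concavity, the mean total reward is at least $BA_{\rho_j}(\theta)$.
\item In the next $\lfloor Bt_1\rfloor$ blocks it uses $p_{\rho_j,w}(G_b)$, where $w\ge\delta$ is minimal subject to $t_1\E p_{\rho_j,w}(G)\le x_1+\delta$. The mean total reward is at least $B[W_{\rho_j}(t_1,x_1)-\delta\hat P]-O(1)$. Indeed, if $w>\delta$ the constraint is tight and (F4) applies. If $w=\delta$, use (F4) together with $t_1\Gamma_{\rho_j}(\delta)\ge W_{\rho_j}(t_1,x_1)-\delta x_1$.
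\item In the remaining $N\ge Bt_2$ blocks it uses Lemma~\ref{lem:queue} with $\rho_j$ and $x_2$, started afresh.
\end{enumerate}
One more plan, called plan $*$, uses Lemma~\ref{lem:queue} on all $B$ blocks with $x=\hat P$ and with a value $\rho_*$ that attains $\cE_{\ST}(R)$ to within $\delta$.

Call plan $j$ \emph{good} if, over its first two parts, the total power is at most its mean plus $\delta B$ and the total reward is at least its mean minus $\delta B$. Both totals are sums of independent terms. The powers are uniformly bounded, so Hoeffding's inequality applies to them. The rewards are nonnegative with uniformly bounded second moments, so Chernoff's bound with $e^{-z}\le1-z+z^2/2$ applies to their lower tail. Hence each plan fails to be good with exponentially small probability, uniformly in $j$. With probability $1-o(1)$, all plans are good.

\emph{The control.} If plan $0$ is not good, use plan $*$. Otherwise use plan $\tau$, where $\tau$ is the largest index such that plans $0,\dots,\tau$ are all good.

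This control has lookahead $\ell$. In block $b$ the transmitter knows which of the plans $0,\dots,b$ are good. If all of them are, then $\tau\ge b$, and all plans with index at least $b$ prescribe the same power in block $b$. If not, it knows which plan is selected.

The total power is always at most $B(\hat P+3\delta)+o(B)$. With probability $1-o(1)$ plan $B$ is selected, and the total power is then at most $B(\bar P+\delta)$. So its mean is at most $B(\bar P+\delta)+o(B)$.

\emph{Error probability.} The third part of plan $j$ is independent of the first two. By \eqref{eq:plan} and Lemma~\ref{lem:queue}, the powers of plan $j$ therefore satisfy
\[
\E\Big[\mathbf 1_{\{\text{plan $j$ good}\}}\exp\Big(\rho_jnR-n_c\sum_be_{\rho_j}(G_bp_b)\Big)\Big]\le e^{-n[\cE_p-(2\hat P+3)\delta]+o(n)},
\]
uniformly in $j$. Plan $*$ obeys the same bound without the indicator.

Multiply all powers by $\kappa=1-5\delta/\bar P$ and apply Lemma~\ref{lem:code}. For large $B$ the code satisfies both constraints in \eqref{eq:con} and has lookahead $\ell$. Summing over the $B+2$ plans and using (F3) gives
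\[
\underline E(R,\ell)\ge\cE_p-(2\hat P+4)\delta+\tfrac12\log\kappa .
\]
Let $\delta\to0$ and take the supremum over $p$. \qed

\section*{Appendix B}
\subsection*{Upper bound}
The powers of a general code may depend on the message and on all the observed gains. We extract a nominal policy from it by a pigeonhole argument.

Fix $\delta>0$, an integer $K$, and a partition $I_1,\dots,I_L$ of $(0,\infty)$. \emph{Epoch} $k$ consists of the blocks with $(k-1)/K<b/B\le k/K$. The \emph{profile} of a transmission is the array $\mathsf a=(a_{kl})$, where $a_{kl}$ is
\[
\frac1n\sum_{b\text{ in epoch }k,\ G_b\in I_l}\|\underline X_b\|^2
\]
rounded down to a multiple of $\delta^2/(KL)$. By $\mathbf{ST}$, the profile a.s.\ lies in a finite set that does not depend on $B$. Call a law $T$ \emph{admissible} if $D(T\|q)<\infty$ and $\E_TG\le\E G$. The next two lemmas are proved in Appendices E and F.

\begin{lem}\label{lem:sp}
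There is $c_0$, depending only on $R$, $\hat P$ and $\E G$, such that for each small $\delta>0$ some partition $I_1,\dots,I_L$ has the following property. Let $K\ge1$ and let $T_1,\dots,T_K$ be admissible. Draw the gains independently, with law $T_k$ in epoch $k$. Suppose that, along a sequence of rate $R$ codes satisfying $\mathbf{ST}$, a fixed profile $\mathsf a$ has probability bounded away from zero. Put
\begin{equation}\label{eq:pk}
p_k(g)=\delta+Ka_{kl}/T_k(I_l)\quad\text{for }g\in I_l,
\end{equation}
with $0/0=0$. Then the error probabilities $\epsilon$ of these codes on the true channel satisfy
\[
\limsup-\frac1n\log\epsilon\le\sup_{\rho\ge0}\bigg\{\frac1K\sum_{k=1}^K\Big[\frac{D(T_k\|q)}{n_c}+\E_{T_k}e_\rho(Gp_k(G))\Big]-\rho(R-c_0\delta)\bigg\}+c_0\delta .
\]
\end{lem}

\begin{lem}\label{lem:saddle}
Let $p\in\mathcal P$ and $\theta,\ell\in[0,1]$, with $x=\hat P-a(\theta)>0$. Put $\mathcal V=\sup_{0\le\rho\le1}[J_\ell(p,\theta,\rho)-\rho R]$ and suppose that $R>\omega(\mathcal V)$. Then there is an admissible law $T$ such that
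\[
A_\rho(\theta)+t_1\E e_\rho(Gp'(G))+t_2\Big[\frac{D(T\|q)}{n_c}+\E_Te_\rho(Gp''(G))\Big]-\rho R\le\mathcal V
\]
for all $\rho\ge0$ and all allocations $p',p''$ with $t_1\E p'(G)+t_2\E_Tp''(G)\le x$.
\end{lem}

Take a sequence of codes along which $-n^{-1}\log\epsilon\to\overline E(R,\ell)$. We pass to subsequences freely. Put
\[
\kappa=\frac{\bar P}{\bar P+3\delta},\qquad R'=R-c_0\delta+\tfrac12\log\kappa .
\]
Note that $\kappa(\hat P+\delta)\le\hat P$. By (F3), the bound of Lemma~\ref{lem:sp} remains valid if we replace $p_k$ by $\kappa p_k$ and $R-c_0\delta$ by $R'$. By \eqref{eq:crit} and continuity, $R'>\omega(\cE(R',\ell)+2\delta)$ for small $\delta$. We show that
\begin{equation}\label{eq:goal}
\overline E(R,\ell)\le\cE(R',\ell)+(c_0+2)\delta .
\end{equation}
The theorem follows on letting $\delta\to0$.

\emph{Case 1: $\cE(R',\ell)=\cE_{\ST}(R')$.} We have $J_0(p,0,\rho)=F_\rho(1,\hat P)$. Apply Lemma~\ref{lem:saddle} at rate $R'$, with its parameters $\theta$ and $\ell$ both zero, to obtain $T$. Take $K=1$ and $T_1=T$. Along a subsequence, some profile has probability bounded away from zero. Its allocation satisfies $\E_T[\kappa p_1(G)]\le\hat P$. Lemmas~\ref{lem:sp} and~\ref{lem:saddle} now give \eqref{eq:goal}.

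\emph{Case 2: the second term attains the minimum in \eqref{eq:main} at rate $R'$.} Choose $K$ with $2\CC(K\hat P)/K\le\delta$.

First let all gains have their true law. By $\mathbf{LT}$ and Markov's inequality, the energy is at most $n(\bar P+\delta)$ with probability at least $\delta/(\bar P+\delta)$. So, along a subsequence, a fixed profile $\mathsf a$ with $\sum a_{kl}\le\bar P+\delta$ has probability bounded away from zero. Define a nominal policy by $p_t=\kappa p_k$ for $(k-1)/K<t\le k/K$, where $p_k$ is given by \eqref{eq:pk} with $T_k=q$. Then $a(1)\le\kappa(\bar P+2\delta)<\bar P$, so $p\in\mathcal P$. Hence some $\theta'$ satisfies
\[
\sup_{0\le\rho\le1}[J_\ell(p,\theta',\rho)-\rho R']\le\cE(R',\ell)+\delta .
\]

Round $\theta'$ and $\ell$ up to multiples $\theta$ and $\ell'$ of $1/K$. This increases neither $t_2$ nor the remaining energy. It increases $t_1$ by at most $1/K$, and $A_\rho$ by at most $W_\rho(1/K,\hat P)$. The function $W_\rho$ is concave and zero at $t=0$, hence subadditive in $t$. By (F5) and the choice of $K$,
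\[
\sup_{0\le\rho\le1}[J_{\ell'}(p,\theta,\rho)-\rho R']\le\cE(R',\ell)+2\delta .
\]
Lemma~\ref{lem:saddle} therefore applies to $(p,\theta,\ell')$ at rate $R'$. Let $T$ be the law it provides, and let $t_1,t_2$ now refer to $(\theta,\ell')$.

Set $T_k=q$ for $k\le K(\theta+t_1)$, and $T_k=T$ afterwards. Here the lookahead enters. The first $K\theta$ rows of the profile depend only on the message and on gains with index at most $(\theta+\ell)B$. The law of those gains is unchanged. So these rows still agree with those of $\mathsf a$ with probability bounded away from zero. Along a further subsequence, a fixed full profile with these first rows has probability bounded away from zero.

Apply Lemma~\ref{lem:sp} to this profile. After scaling by $\kappa$, its allocations coincide with $p$ up to time $\theta$. The later ones use mean energy at most $\kappa(\hat P+\delta)-a(\theta)\le\hat P-a(\theta)$. By concavity of $e_\rho$, replacing the later allocations by their averages over each of the two stretches can only increase the bound. Lemma~\ref{lem:saddle} then gives \eqref{eq:goal}. \qed

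\section*{Appendix C}
\subsection*{Proof of Theorem~\ref{th:snr}}
In \eqref{eq:e}, use $\log(1+\rho-\rho u)\le\log(1+\rho)$ and minimize over all $u>0$. This gives
\begin{equation}\label{eq:hs0}
e_\rho(s)\ge\tfrac\rho2\log s-\chi(\rho).
\end{equation}
As $P\to\infty$, uniformly in $\rho\in[0,1]$,
\begin{equation}\label{eq:hs}
W_\rho(1,P)=\tfrac\rho2(\log P+\E\log G)-\chi(\rho)+o(1)=\rho\,\CC(P)-\chi(\rho)+o(1).
\end{equation}
In the first equality, the lower bound follows from \eqref{eq:hs0} with constant power. The upper bound follows from $w=(1+\rho)/P$ in \eqref{eq:WF} and dominated convergence. The second equality is the standard expansion $\CC(P)=\frac12(\log P+\E\log G)+o(1)$.

Thus $\cE_{\LT}(R)\to\Psi_1(\Delta)<\frac12(1-\log2)$. By \eqref{eq:sand}, the value of $\alpha$ in \eqref{eq:omega} at $z=\cE(R,\ell)$ is eventually at most some $\alpha_0<1$, for all $\ell$. So $\omega(\cE(R,\ell))\le\frac{\alpha_0}2\log\hat P+O(1)$, whereas $R\sim\frac12\log\hat P$. This proves \eqref{eq:crit}, and it remains to evaluate $\cE$.

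For $0<\rho<\rho_c$ we have $\E G^{-\rho n_c/2}<\infty$. So (F6) and \eqref{eq:hs0} give
\begin{equation}\label{eq:Finf}
F_\rho(1,\hat P)-\rho\,\CC(\bar P)\ge\tfrac\rho2\log\beta-O(1)\to\infty .
\end{equation}
Hence $\cE_{\ST}(R)\to\infty$ and $\cE(R,1)\to\Psi_1(\Delta)$.

Now let $\ell=2\sigma/\log\beta$. For the lower bound take $p\equiv\bar P$ and $x_j=t_j\hat P$. If $t_2=0$, then $J_\ell-\rho R\ge\rho\Delta-\chi(\rho)-o(1)$ for every $\rho\le1$. If $t_2>0$, then $t_1=\ell$, and \eqref{eq:hs0}--\eqref{eq:Finf} give $J_\ell-\rho R\ge\rho(\Delta+\sigma)-\chi(\rho)-o(1)$ for each $\rho<\rho_c$. Both bounds are uniform in $\theta$, which proves the required lower limit.

For the upper bound fix $z\ge0$. Put $t_2=2z/\log\bar P$ and $\theta=1-\ell-t_2$. For every policy, (F5) and \eqref{eq:hs} give
\[
A_\rho(\theta)+W_\rho(\ell,\hat P)\le W_\rho(\theta,\bar P)+W_\rho(\ell,\hat P)=\rho\big(\CC(\bar P)+\sigma-z\big)-\chi(\rho)+o(1).
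\]
Taking $w=1/(\hat P\log\bar P)$ in (F6) gives $F_\rho(t_2,\hat P)\le2z/n_c+o(1)$. Therefore
\[
\limsup\cE(R,\ell)\le2z/n_c+\Psi_1(\Delta+\sigma-z).
\]
Choose $z=0$ if $n_c\le2$, and $z=(\Delta+\sigma-\frac12\log(1+\rho_c))^+$ otherwise. Since $\chi'(\rho)=\frac12\log(1+\rho)$, the right side is then $\Psi_{\rho_c}(\Delta+\sigma)$. The bound $\Psi_1(\Delta)$ follows from \eqref{eq:sand}. \qed

\subsection*{Proof of Theorem~\ref{th:gap}}
By (F5) and (F6), for $0<\theta<1$ and $w>0$,
\begin{equation}\label{eq:late}
\theta\,\CC(\bar P/\theta)+\frac{w\hat P}2\le R\quad\Longrightarrow\quad\cE(R,0)\le\frac{1-\theta}{n_c}\log\frac1{\PP(G\le w)} .
\end{equation}
Also, (F2) with water filling gives $\cE_{\LT}(\CC(\bar P)-\Delta)\ge\Delta^2/2$ for $0<\Delta\le1$.

(a) Let $\Delta=n_c^{-1/2}$. Since $\cE(R,\ell)\le\Delta\to0$ and $\rho_0=1$, condition \eqref{eq:crit} holds for large $n_c$. Strict concavity of $\CC$ gives $c'=\CC(\bar P)-\bar P\,\CC'(\bar P)>0$ and $\theta\,\CC(\bar P/\theta)\le\CC(\bar P)-c'(1-\theta)$. The causal bound follows from \eqref{eq:late} with $1-\theta=2\Delta/c'$ and $w=2\Delta/\hat P$.

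We have $\cE_{\LT}(R)\ge1/(2n_c)$, so it remains to bound $\cE_{\ST}$ from below. Let $\phi_\mu=\max_{p\ge0}[C(Gp)-\mu p]$, which is nonnegative and nonincreasing in $\mu$. By (F2) and (F4), $\gamma_\rho(U_w)\ge\rho\phi_\mu-\rho^2/2$ when $\rho\mu=c_\rho w$. With $\rho=b/n_c$ and $0<b\le1$, this gives
\[
n_cF_\rho(1,\hat P)\ge\inf_{\mu>0}\big\{b\mu\hat P-\log\E e^{-b\phi_\mu}\big\}-b^2/2 .
\]
Choose $\mu_0>0$ with $\E\phi_{\mu_0}\ge\CC(\hat P)$. For $\mu\ge\mu_0$ we have
\[
-\log\E e^{-b\phi_\mu}\ge b\,\E\phi_\mu-\tfrac{b^2}2\E\phi_{\mu_0}^2,\qquad \mu\hat P+\E\phi_\mu\ge\CC(\hat P).
\]
For $\mu<\mu_0$, first replace $\phi_\mu$ by $\phi_{\mu_0}$. In both cases we obtain
\[
n_c\,\cE_{\ST}(R)\ge b\big[\CC(\hat P)-\CC(\bar P)\big]-\tfrac{b^2}2\big(1+\E\phi_{\mu_0}^2\big),
\]
which is a positive constant for small fixed $b$.

(b) For large $\bar P$ and $P\le2\bar P$, water filling uses only the gain $1$, so $\CC(P)=\frac14\log(1+2P)$. Apply \eqref{eq:late} with $1-\theta=8/\log\bar P$ and $w=\bar P^{-3}$. The left side of its hypothesis is $\CC(\bar P)-2+o(1)$, so $\cE(R,0)$ obeys the stated bound. Then $\omega(\cE(R,0))=O(1)$ while $R\to\infty$, so Theorem~\ref{th:ub} applies.

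Next, $\cE_{\LT}(R)\ge\frac12$. Taking $\rho=1/(n_c\log\bar P)$ in (F2) and (F6) gives
\[
\liminf n_c\,\cE_{\ST}(R)\ge-\log\frac{1+e^{-1}}2-\frac14>\frac18 .
\]
Theorem~\ref{th:lb} and \eqref{eq:sand} finish the proof. \qed

\section*{Appendix D}
\subsection*{Proof of Lemma~\ref{lem:code}}
We use Gallager's bound \cite[Thm.~5.6.1 and Ch.~7]{ga}. For $M$ independent codewords of law $P_X$ and a channel with density $\mathsf W$, the mean error probability of maximum likelihood decoding is at most
\begin{equation}\label{eq:gal}
(M-1)^\rho\int\Big[\int\mathsf W(z|x)^{1/(1+\rho)}P_X(dx)\Big]^{1+\rho}dz,\qquad0\le\rho\le1 .
\end{equation}
Let $\varphi$ be the standard normal density. For $0\le t\le1/4$, Gaussian integration gives
\[
\int\Big[\int\varphi(\xi)e^{t(\xi^2-1)}\varphi(z-\sqrt s\,\xi)^{1/(1+\rho)}d\xi\Big]^{1+\rho}dz=e^{-\mathsf e(\rho,s,t)},
\]
where
\[
\mathsf e(\rho,s,t)=(1+\rho)t+\tfrac12\log(1-2t)+\tfrac\rho2\log\Big(1-2t+\frac s{1+\rho}\Big).
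\]
For $\rho\le1$ we have $|\partial_t\mathsf e|\le2$. By \eqref{eq:u}, $\mathsf e(\rho,s,t)=e_\rho(s)$ at $t=t_\rho(s)\triangleq\rho y/(2(1+\rho y))\le1/4$.

By (F1), we can partition $[0,\infty)$ into finitely many intervals on each of which $t_\rho(s)$ oscillates by at most $\delta/8$, for every $\rho\in[0,1]$. Partition $[0,p_{\max}]$ into finitely many intervals of length at most $\delta/2$. The \emph{class} of block $b$ is the pair of intervals containing $G_bp_b$ and $p_b$.

Let $\pi_d$ be the probability that a standard Gaussian vector $\xi\in\mathbb R^d$ satisfies $d-1\le\|\xi\|^2\le d$. It is of order $d^{-1/2}$, so we can fix $d$ with $(2/d)\log(e/\pi_d)\le\delta/4$. For each message and each class, draw an independent string of i.i.d.\ Gaussian vectors conditioned on this shell. In block $b$, send $\sqrt{p_b}$ times the next $n_c$ unread entries of the string for its class.

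The first $k$ entries of a string have energy at most $k+d$. Bound each power by the right endpoint of its interval. The codeword energy is then at most $n_c\sum_b(p_b+\delta/2)+O(1)$, as required.

For $t\ge0$, the density of one vector is at most $\pi_d^{-1}e^t\prod_j\varphi(\xi_j)e^{t(\xi_j^2-1)}$. Condition on $\mathbf G$ and fix $\rho$. In each class use $t=t_\rho(s)$ for one point $s$ of its SNR interval. Regard the $O(1)$ unread entries of partly read vectors as sent at zero SNR. Then \eqref{eq:gal} factorizes over at most $n/d+O(1)$ vectors, and it is at most
\[
\exp\Big(\rho nR-n_c\sum_be_\rho(G_bp_b)+\frac{\delta n}4+\frac{\delta n}4+O(1)\Big).
\]
Neither the ensemble nor the decoder depends on $\rho$, so we may minimize over $\rho$ for each $\mathbf G$. Now average over $\mathbf G$, and select strings that do at least as well as the ensemble mean. \qed

\subsection*{Proof of Lemma~\ref{lem:queue}}
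We may assume $N\ge1$. Put $P=Bx/N+\delta$ and $S_0=0$, and let
\[
w_b=\delta+\frac{S_{b-1}}{\sqrt B},\qquad p_b=p_{\rho,w_b}(G_b),\qquad S_b=(S_{b-1}+p_b-P)^+ .
\]
By (F4), $p_b\le2/w_b\le2/\delta$. If $S_{b-1}\ge2\sqrt B/\delta$, then $p_b\le\delta\le P$. By induction, $S_b\le2(\sqrt B+1)/\delta$. Since $\sum_b(p_b-P)\le S_N$, the energy bound follows.

If $P\ge2/\delta$, then all $S_b$ vanish. Otherwise $|p_b-P|\le2/\delta$, and we sum the inequalities $S_b^2\le S_{b-1}^2+2S_{b-1}(p_b-P)+4/\delta^2$. In both cases,
\[
\sum_bw_b(p_b-P)\ge-\delta NP-2\sqrt B/\delta^2\ge-\delta B(\hat P+1)-2\sqrt B/\delta^2 .
\]
By the equality in (F4),
\[
\sum_be_\rho(G_bp_b)=\sum_b\zeta_b+c_\rho\sum_bw_b(p_b-P),\qquad\zeta_b=\gamma_\rho(U_{w_b}(G_b))+c_\rho w_bP .
\]
Since $w_b$ is determined by the earlier gains,
\[
\E\big[e^{-n_c\zeta_b}\mid G_1,\dots,G_{b-1}\big]=e^{-n_c[\Lambda_\rho(w_b)+c_\rho w_bP]}\le e^{-n_cF_\rho(1,P)} .
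\]
Iterate this bound over $b$, and use $NF_\rho(1,P)\ge BF_\rho(N/B,x)$ and $c_\rho\le1$. \qed

\section*{Appendix E}
\subsection*{Proof of Lemma~\ref{lem:sp}}
Put $\rho_1=(\hat P+1)\E G/R^2$, $c_1=2\hat P+\rho_1+3$ and $c_0=c_1+2$. Let $\delta<\min(1,R/(2c_0))$.

\emph{Test channel and partition.} Given $\rho$, a power $p$ and a gain $g$, let $u=u_\rho(gp)$ and $v=1+\rho(1-u)$. For an input symbol $x$, consider the output laws
\[
\mathsf W=\mathcal N(\sqrt g\,x,1),\qquad\mathsf V=\mathcal N\Big(\frac{v\sqrt g\,x}{1+\rho},v\Big),\qquad\mathsf Q=\mathcal N(0,v/u).
\]
The formula for Gaussian relative entropy, with \eqref{eq:u} and \eqref{eq:ri}, gives
\begin{equation}\label{eq:kl}
D(\mathsf V\|\mathsf W)=i_\rho(gp)+\beta_1(x^2-p),\qquad D(\mathsf V\|\mathsf Q)=r_\rho(gp)+\beta_2(x^2-p),
\end{equation}
where
\[
\beta_1=\frac{\rho^2u^2g}{2(1+\rho)^2},\qquad\beta_2=\frac{uvg}{2(1+\rho)^2}.
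\]
By \eqref{eq:u}, each $\beta_j$ has the form $h_j(\rho,gp)/p$, where $h_j$ is continuous on $[0,\rho_1]\times[0,\infty]$ and $0\le h_j\le1+\rho_1$. Hence $\beta_j$ extends continuously to the compact set of $(\rho,p,g)$ in $[0,\rho_1]\times[\delta,\infty]\times[0,\infty]$. Choose intervals $I_1,\dots,I_L$ on each of which both $\beta_j$ oscillate in $g$ by at most $\delta$, for all such $\rho$ and $p$. This choice does not depend on $K$ or on the laws $T_k$.

Under $\mathsf V$, the log likelihood ratios of $\mathsf V$ to $\mathsf W$ and to $\mathsf Q$ have variances
\[
\frac{(v-1)^2}2+\frac{\rho^2vu^2gx^2}{(1+\rho)^2}\qquad\text{and}\qquad\frac{(1-u)^2}2+\frac{vu^2gx^2}{(1+\rho)^2}.
\]
Since $gu\le(1+\rho_1)/\delta$, both are $O(1+x^2)$ on the compact set above.

\emph{Choice of $\rho$.} Let a bar denote the average over a uniform epoch $k$ and $G\sim T_k$, evaluated at SNR $Gp_k(G)$. The function $f(\rho)=\bar e_\rho-\rho(R-c_0\delta)$ is concave, with derivative $\bar r_\rho-R+c_0\delta$. The mean power is at most $\hat P+\delta$. So (F2) and the Cauchy--Schwarz inequality give
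\[
\bar r_{\rho_1}\le\tfrac12\sqrt{(\hat P+1)\E G/(1+\rho_1)}<R/2 .
\]
Thus $f$ attains its maximum over $[0,\infty)$ at some $\rho\le\rho_1$. At this point
\begin{equation}\label{eq:kkt}
\bar r_\rho\le R-c_0\delta,\qquad\bar i_\rho=f(\rho).
\end{equation}

\emph{Change of measure.} Let $\tilde\PP$ be the law under which the message is uniform, the gains have the laws $T_k$, and block $b$ in epoch $k$ passes through $\mathsf V$ with parameters $(\rho,p_k(G_b),G_b)$. Write $\mathsf V^n$ and $\mathsf Q^n$ for the product laws. Note that $\mathsf Q^n$ depends on the gains but not on the message.

Consider, on the event that the profile equals $\mathsf a$, the sum
\[
\sum_b\beta_j\big(\|\underline X_b\|^2-n_cp_k(G_b)\big).
\]
Within each cell $(k,l)$, replace $\beta_j$ by its value at one point of $I_l$. By the law of large numbers, outside an event of probability $o(1)$, this changes the sum by at most $\delta n(2\hat P+1)$. Also, each cell has total energy at most $n(a_{kl}+\delta^2/(KL))$, while its sum of $n_cp_k(G_b)$ is at least $na_{kl}-o(n)$. Since $0\le\beta_j\le(1+\rho_1)/\delta$, the original sum is at most $c_1\delta n$ for large $B$.

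Now use \eqref{eq:kl}, \eqref{eq:kkt}, the law of large numbers for the gains, and Chebyshev's inequality for the noise. On the profile event, except with $\tilde\PP$-probability $o(1)$,
\begin{equation}\label{eq:two}
\log\frac{d\mathsf V^n}{d\mathsf Q^n}\le n(R-\delta),\qquad
\log\frac{d\tilde\PP}{d\PP}\le n\Big[\frac1K\sum_k\frac{D(T_k\|q)}{n_c}+f(\rho)+c_0\delta\Big].
\end{equation}
Given the gains, the decoding sets $\mathcal D_m$ are disjoint. So the $\tilde\PP$-probability of correct decoding together with the first inequality in \eqref{eq:two} is at most
\[
e^{-nR}\sum_me^{n(R-\delta)}\mathsf Q^n(\mathcal D_m)\le e^{-n\delta}.
\]
Hence, with $\tilde\PP$-probability bounded away from zero, an error occurs and the second inequality in \eqref{eq:two} holds. Changing the measure back to $\PP$ proves the lemma. \qed

\section*{Appendix F}
\subsection*{Proof of Lemma~\ref{lem:saddle}}
Let $T_{\rho,w}$ have density proportional to $e^{-n_c\gamma_\rho(U_w(g))}$ with respect to $q$. This density is bounded and nonincreasing in $g$, so $T_{\rho,w}$ is admissible. Directly from the definition,
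\begin{equation}\label{eq:dv}
D(T_{\rho,w}\|q)/n_c+\E_{T_{\rho,w}}\gamma_\rho(U_w)=\Lambda_\rho(w).
\end{equation}
Let $\Pi_1(\rho,w)$ and $\Pi_2(\rho,w)$ be the means of $p_{\rho,w}(G)$ under $q$ and $T_{\rho,w}$, respectively. They are jointly continuous by dominated convergence. Since $\partial_w\gamma_\rho(U_w)=-c_\rho p_{\rho,w}(G)$, we have
\begin{equation}\label{eq:der}
\Gamma_\rho'=-c_\rho\Pi_1,\qquad\Lambda_\rho'=-c_\rho\Pi_2 .
\end{equation}

\emph{Step 1: monotonicity.} We claim that for $\rho\le\rho_0$ each $\Pi_j$ decreases in $w$ from $\infty$ to $0$, strictly while it is positive. This is clear for $\Pi_1$, and $\Pi_2=\Pi_1$ at $\rho=0$. Let $\rho>0$. Then $\Pi_2\le(1+\rho)/w$. Also, $\Pi_2$ is unbounded near zero because $\Lambda_\rho(0+)=\infty$. It remains to prove monotonicity. Put $\psi(u)=e^{-n_c\gamma_\rho(\min(1,u))}$ and $Z(w)=\E\psi(w/G)$, so that $n_cc_\rho\Pi_2=Z'/Z$.

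Suppose that $\rho n_c\le2$. With $k=n_c/2$ and $y=1-u$, for $u<1$,
\[
\psi'(u)=k\rho(1+\rho)\,u^{\rho k-1}\,y(1+\rho y)^{k-1}.
\]
This is nonincreasing in $u$ and vanishes at $u=1$. Thus $Z$ is concave and nondecreasing, and $Z'/Z$ decreases strictly while it is positive.

Suppose instead that $\log G$ has a log-concave density. The function $u\gamma_\rho'(u)=-\rho(1+\rho)y/(2(1+\rho y))$ increases to $0$ as $u\uparrow1$. So $z\mapsto\psi(e^z)$ is log-concave. A convolution of log-concave functions is log-concave \cite{pr}, so $z\mapsto Z(e^z)$ is log-concave. Hence $w\Pi_2$ is nonincreasing, and the claim follows.

\emph{Step 2: a family of candidates.} If $\theta=1$, take $T=q$ and omit every term below that contains $w$ or $x$. Otherwise, for $\rho\in[0,\rho_0]$, let $w=w(\rho)$ solve
\begin{equation}\label{eq:bal}
t_1\Pi_1(\rho,w)+t_2\Pi_2(\rho,w)=x .
\end{equation}
By Step 1, the solution is unique and continuous in $\rho$.

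Let $\nu_\rho$ be the law of the SNR at a uniformly random time in the following scenario. Up to time $\theta$, the gain has law $q$ and the policy $p$ is used. On the two later stretches, the gain has laws $q$ and $T_{\rho,w}$ respectively, and the allocation $p_{\rho,w}$ is used. The mean gain is at most $\E G$ and the mean power is at most $\hat P$. Hence
\begin{equation}\label{eq:cs}
\int\sqrt s\,d\nu_\rho\le\sqrt{\hat P\,\E G}.
\end{equation}
By (F4) and \eqref{eq:dv},
\[
\Theta(\rho)\triangleq\frac{t_2}{n_c}D(T_{\rho,w}\|q)+\int e_\rho\,d\nu_\rho=A_\rho(\theta)+c_\rho wx+t_1\Gamma_\rho(w)+t_2\Lambda_\rho(w).
\]
By \eqref{eq:der} and Step 1, $\Gamma_\rho$ and $\Lambda_\rho$ are convex. So, for $x_j=t_j\Pi_j(\rho,w)$, this $w$ attains the infima defining $W_\rho(t_1,x_1)$ and $F_\rho(t_2,x_2)$. Therefore $\Theta(\rho)\le J_\ell(p,\theta,\rho)$, and
\begin{equation}\label{eq:Theta}
\Theta(\rho)-\rho R\le\mathcal V .
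\end{equation}
Finally, $\mathcal R(\rho)=\int r_\rho\,d\nu_\rho$ is continuous on $[0,\rho_0]$ by dominated convergence.

\emph{Step 3: $\mathcal R(\rho_0)<R$.} Suppose not. Write $\nu=\nu_{\rho_0}$, $y=1-u_{\rho_0}(s)$ and $\alpha=\int y\,d\nu$. By \eqref{eq:ri}, $i_{\rho_0}$ is a concave function of $y\in[0,1]$. It vanishes at $0$ and equals $\frac12(\rho_0-\log(1+\rho_0))$ at $1$. So \eqref{eq:Theta} gives
\[
\mathcal V\ge\Theta(\rho_0)-\rho_0\mathcal R(\rho_0)\ge\int i_{\rho_0}\,d\nu\ge\tfrac\alpha2\big(\rho_0-\log(1+\rho_0)\big).
\]
On the other hand, $-u\log u\le y$ and (F2) give
\[
r_{\rho_0}\le y\big(\tfrac12+r_{\rho_0}\big)\le y\big(\tfrac12+\log(1+\sqrt s)\big).
\]
Apply Jensen's inequality to the probability measure $y\,d\nu/\alpha$, and use \eqref{eq:cs}. This gives
\[
R\le\mathcal R(\rho_0)\le\alpha\Big[\tfrac12+\log\Big(1+\sqrt{\hat P\,\E G}\big/\alpha\Big)\Big]\le\omega(\mathcal V),
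\]
contrary to the hypothesis.

\emph{Step 4: the law $T$.} By Step 3 and continuity, there is $\rho^*\in[0,\rho_0)$ with $\mathcal R(\rho^*)\le R$, where equality holds unless $\rho^*=0$. Fix $w=w(\rho^*)$, $T=T_{\rho^*,w}$ and $\mu=t_1q+t_2T$. For every $\rho\ge0$, (F4) gives
\[
t_1\E e_\rho(Gp'(G))+t_2\E_Te_\rho(Gp''(G))\le\Xi(\rho)\triangleq c_\rho wx+\int\gamma_\rho(U_w)\,d\mu .
\]
Differentiating with $w$ and $\mu$ fixed,
\[
\Xi'(\rho)=-\frac12\int\log U_w\,d\mu+\frac w{2(1+\rho)^2}\Big[x-\int p_{\rho,w}\,d\mu\Big].
\]
The bracket is nonincreasing in $\rho$, and it vanishes at $\rho^*$ by \eqref{eq:bal}. Thus $\Xi$ lies below its tangent at $\rho^*$. The same holds for $A_\rho(\theta)$, by concavity in $\rho$. The slopes of these two tangents add up to $\mathcal R(\rho^*)$. The left side of the inequality in the lemma is therefore at most
\[
\Theta(\rho^*)-\rho^*R+(\rho-\rho^*)\big(\mathcal R(\rho^*)-R\big).
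\]
The last term is nonpositive for all $\rho\ge0$, and \eqref{eq:Theta} completes the proof. \qed

\end{document}
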